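\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{A Short Potential-Based Proof of the BARBAT Regret Bound\\ for Stochastic Bandits with Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the BARBAT algorithm of Hu and Chen~\cite{hu2025}, whose regret in a $K$-armed stochastic bandit with corruption level $C$ is $O(C)$ plus a gap-dependent term polylogarithmic in the horizon. Its known analysis rests on seven lemmas and a three-way classification of the arms in every epoch. We give a self-contained proof with two short lemmas, for the same algorithm with the same parameters. The proof follows one scalar potential, which measures how far the confidence intervals are from being correct and narrow. The definition of this potential yields a two-sided inequality: one side makes the potential contract, and the other bounds the regret. The argument also removes a factor $\log(1/\Delta)$ from the horizon-independent term, where $\Delta$ is the smallest positive gap.
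\end{abstract}

\section{Introduction}

Logarithmic regret is the classical benchmark for stochastic multi-armed bandits~\cite{lai1985}. Lykouris et al.~\cite{lykouris2018} asked how much of this guarantee survives when an adversary may alter the rewards by an unknown total amount $C$. Two kinds of algorithms answer this question. Regularized methods such as Tsallis-INF~\cite{zimmert2021} recompute their sampling distribution in every round. Epoch-based methods such as BARBAR~\cite{gupta2019} change it only logarithmically often. BARBAR pays $O(KC)$ for corruption, and the main theorem of Hu and Chen~\cite[Theorem~1]{hu2025} states that their variant BARBAT has expected regret
\begin{equation}\label{eq:original}
O\bigg(C+\sum_{\Delta_k>0}\frac{\log(T)\log(KT)}{\Delta_k}+\frac{K\log(1/\Delta)\log(K/\Delta)}{\Delta}\bigg).
\end{equation}

The proof of \eqref{eq:original} follows the analysis of BARBAR. It splits each observed sum into a clean part and a corrupted part, and controls them by two different concentration inequalities. It then forms a discounted sum of all past corruption rates and bounds the gap estimates in terms of this sum by induction. Finally, it sorts the arms into three classes by comparing their gaps with the discounted sum and with the precision of the epoch. In this paper, we show that none of these devices is needed.

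Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{One martingale\quad} We center the corrupted observations at their own conditional means. The resulting variance bound does not involve the adversary, so one elementary exponential-moment estimate suffices (Lemma~\ref{lem:overshoot}).
\item \textbf{One potential\quad} We define a potential from the confidence intervals of the current epoch alone. It bounds the gap estimates on both sides directly, and the regret follows by completing a square (Lemma~\ref{lem:epoch}). This part holds on every sample path and does not classify arms by the size of their gaps.
\item \textbf{The full theorem\quad} We obtain \eqref{eq:original} for adaptive adversaries, any number of optimal arms, and unknown $C$ and $T$, with a smaller last term. No external result about bandits or concentration is invoked.
\end{itemize}

\paragraph{Related work}
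The analysis in \cite{hu2025} is the only earlier proof of \eqref{eq:original} for BARBAT that we know of. The reason such algorithms recover from an attack is due to Gupta et al.~\cite{gupta2019}: errors in the gap estimates decay faster than the epochs grow. Our potential is a more direct way to use that observation. They also give a short argument for an $O(C)$ corruption term when the optimal mean is known and the update rule is changed. Before BARBAT, Xu and Li~\cite{xu2021} obtained the first two terms of \eqref{eq:original}, without the third, for CBARBAR. That algorithm takes $T$ as input and limits how fast a gap estimate may fall. Its analysis also uses a discounted sum and a case analysis. Ghaffari et al.~\cite{ghaffari2024} use fixed epoch lengths to obtain $O(C)+\widetilde O(K/\Delta)$. Table~\ref{tab:rw} compares the closest analyses.

Regularized methods achieve a better dependence on $T$~\cite{zimmert2021}, and Jin and Zhou~\cite{jin2026} recently built on them to attain the Lai--Robbins constant for corrupted Gaussian bandits. These results concern other algorithms and give no bound for BARBAT. We borrow from this literature the \emph{self-bounding} step~\cite{wei2018,zimmert2021}, in which one doubles an upper bound on the regret and subtracts the regret itself. Viewing corruption as a predictable shift of the means is also familiar, and is the model of \cite{jin2026}. The exponential-moment computation in Lemma~\ref{lem:overshoot} is the standard one behind the inequalities of Bernstein and Freedman~\cite{freedman1975}.

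\begin{table}[t]
\centering
\footnotesize
\renewcommand\arraystretch{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Analysis & Expected regret & Discounted sum & Gap cases\\
\hline
BARBAR~\cite{gupta2019} & $KC+H\log^2(KT)$ & yes & yes\\
\hline
CBARBAR~\cite{xu2021} & $C+H\log(T)\log(KT)$ & yes & yes\\
\hline
BARBAT~\cite{hu2025} & $C+H\log(T)\log(KT)+\frac{K}{\Delta}\log\frac1\Delta\log\frac K\Delta$ & yes & yes\\
\hline
BARBAT (Theorem~\ref{the:main}) & $C+H\log(T)\log(KT)+\frac{K}{\Delta}(1-\Delta)\log\frac K\Delta$ & no & no\\
\hline
\end{tabular}
\caption{Analyses of epoch-based algorithms, with $H=\sum_{\Delta_k>0}1/\Delta_k$. ``Discounted sum'' means that the proof carries a weighted history of corruption rates. ``Gap cases'' means that it classifies arms by comparing their gaps with such rates.}
\label{tab:rw}
\end{table}

\section{Preliminaries}

We use the model of \cite{gupta2019,hu2025}. There are $K\ge2$ arms and $T\ge2$ rounds. Let $\cF_t$ be the full history up to the end of round $t$, and write $\BE_t=\BE[\,\cdot\mid\cF_t]$. In round $t$, a vector $r_t\in[0,1]^K$ with mean $(\mu_1,\dots,\mu_K)$ is drawn from a fixed distribution, independently of $\cF_{t-1}$. An adversary who sees the history and $r_t$ replaces it with $\widetilde r_t\in[0,1]^K$. The agent then draws an arm $I_t$, using its past observations and fresh randomness, and observes $\widetilde r_{t,I_t}$. The corruption level is
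\[
C=\sum_{t=1}^T c_t,\qquad c_t=\max_{k\in[K]}|\widetilde r_{t,k}-r_{t,k}|.
\]

Fix any optimal arm $k^*$ and put $\Delta_k=\mu_{k^*}-\mu_k$. The expected regret is
\[
R(T)=\BE\bigg[\sum_{t=1}^T\Delta_{I_t}\bigg].
\]
We assume that some arm is suboptimal, since otherwise $R(T)=0$. We write
\[
\Delta=\min_{\Delta_k>0}\Delta_k,\qquad H=\sum_{\Delta_k>0}\frac1{\Delta_k}\ge1,\qquad x_+=\max\{x,0\}.
\]

\section{The Regret of BARBAT under Adversarial Corruptions}

\paragraph{Main idea}
In epoch $m$, BARBAT builds a confidence interval for each mean $\mu_k$. Ideally, the interval contains $\mu_k$ and has radius at most $(\Delta_k+2^{-m})/4$. It can fail in two ways: it may miss $\mu_k$, or it may be too wide. Our potential $y_m$ adds up the largest violations of these two requirements. A miss is paid for by the corruption in the same epoch. Excess width is at most $y_{m-1}/8$. The extra regret in the next epoch is at most $8y_m$ per round. Since epochs grow by a factor of at most $5<8$, the total extra regret is proportional to what the adversary has paid.

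\paragraph{Algorithm}
Algorithm~\ref{alg:barbat} is Algorithm~1 of \cite{hu2025}, with its auxiliary parameters substituted. Our $L_m$ is the quantity $\ln(4K/\delta_m)=\ln(4/\beta_m)$ of that paper. We call $k_m$ the \emph{leader} of epoch $m$, and $w_k^m$ the \emph{radius} of arm $k$. Play stops at round $T$, possibly inside an epoch.

\begin{algorithm}[t]
\caption{BARBAT (Hu and Chen~\cite{hu2025})}
\label{alg:barbat}
\begin{algorithmic}[1]
\STATE Start with $T_0=0$, and with $\Delta_k^0=1$ and $r_k^0=0$ for every arm $k$.
\FOR{$m=1,2,\dots$}
\STATE $L_m\gets\ln\big((m+4)\,4^{m+5}K^2\ln K\big)$ and $\lambda_m\gets 256L_m$.
\STATE $N_m\gets\lceil K\lambda_m4^{m-1}\rceil$ and $T_m\gets T_{m-1}+N_m$.
\STATE $k_m\gets$ the smallest index maximizing $r_k^{m-1}$.
\STATE $\widetilde n_k^m\gets\lambda_m(\Delta_k^{m-1})^{-2}$ for $k\ne k_m$, and $\widetilde n_{k_m}^m\gets N_m-\sum_{k\ne k_m}\widetilde n_k^m$.
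\STATE In each round $t\in(T_{m-1},T_m]$, play arm $k$ with probability $\widetilde n_k^m/N_m$.
\STATE $S_k^m\gets\sum_{t=T_{m-1}+1}^{T_m}\BI\{I_t=k\}\,\widetilde r_{t,k}$.
\STATE $r_k^m\gets\min\{S_k^m/\widetilde n_k^m,1\}$ and $w_k^m\gets\sqrt{4L_m/\widetilde n_k^m}$.
\STATE $r_*^m\gets\max_k(r_k^m-w_k^m)$ and $\Delta_k^m\gets\max\{2^{-m},\,r_*^m-r_k^m\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Regret Bound}
The following theorem is proved in full in Appendix~\ref{ape:main}.

\begin{theorem}\label{the:main}
For every instance and every adaptive adversary, BARBAT has expected regret
\[
R(T)\le 214\,\BE[C]+O\bigg(\sum_{\Delta_k>0}\frac{\log(T)\log(KT)}{\Delta_k}+\frac{K(1-\Delta)\log(K/\Delta)}{\Delta}\bigg),
\]
where the implied constant is absolute.
\end{theorem}

\begin{remark}
Since $1-\Delta\le\ln(1/\Delta)$, Theorem~\ref{the:main} implies \eqref{eq:original} for all $\Delta\in(0,1]$. Since $1-\Delta\le1$, it saves a factor $\log(1/\Delta)$ in the last term when $\Delta$ is small.
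\end{remark}

\begin{remark}
Against an adaptive adversary $C$ is random, so the theorem is stated with $\BE[C]$. This covers the reading of \eqref{eq:original} in which $C$ is a deterministic budget.
\end{remark}

\section{Conclusion}

The regret bound of BARBAT follows from one martingale estimate and one deterministic inequality for the empirical gaps. The two parts meet only through the amount by which the confidence intervals miss the true means. We have not treated the multi-agent, batched, graph and semi-bandit variants in \cite{hu2025}. It would be interesting to see whether the same potential shortens their analyses.

\appendix

\section{Proof Details}
\label{ape:main}

\subsection{Notations}

Let $M$ be the index of the epoch containing round $T$. The epoch lengths are deterministic, and hence so is $M$. For $m\le M$, let $R_m=\sum_k\widetilde n_k^m\Delta_k$. For $1\le m<M$, let $C_m$ be the sum of $c_t$ over epoch $m$, and define the \emph{overshoot} $\eps_m$ and the \emph{potential} $y_m$ by
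\[
\eps_m=\max_k\big(|r_k^m-\mu_k|-w_k^m\big)_+,
\qquad
y_m=2\eps_m+\max_k\Big(w_k^m-\frac{\Delta_k+2^{-m}}{4}\Big)_+ .
\]
Set $y_0=0$. We use three facts about the parameters:
\begin{equation}\label{eq:facts}
w_k^m\le\frac{\Delta_k^{m-1}}8\le\frac18,
\qquad
N_m\le 2K\lambda_m4^{m-1},
\qquad
N_{m+1}\le5N_m .
\end{equation}
For the first, note that $2^{1-m}\le\Delta_k^{m-1}\le1$. The $K$ numbers $\lambda_m(\Delta_k^{m-1})^{-2}$ therefore sum to at most $N_m$, so $\widetilde n_k^m\ge\lambda_m(\Delta_k^{m-1})^{-2}$ holds for the leader as well. The second is $\lceil x\rceil\le2x$ for $x\ge1$. For the third, $e^{L_{m+1}-L_m}=4\frac{m+5}{m+4}\le5$ and $e^{L_m}\ge5^4$ give $\lambda_{m+1}\le\frac54\lambda_m$. Thus $K\lambda_{m+1}4^m$ is at most the integer $5N_m$.

\subsection{Lemmas for Proving Theorem~\ref{the:main}}

The first lemma charges the overshoot to the adversary.

\begin{lemma}\label{lem:overshoot}
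For $1\le m<M$, we have $\BE[N_m\eps_m]\le\BE[C_m]+\lambda_m$.
\end{lemma}

\begin{proof}
Condition on $\cF_{T_{m-1}}$, fix an arm $k$, and write $n=\widetilde n_k^m$, $w=w_k^m$ and $p=n/N_m$. With sums over the rounds of epoch $m$, put
\[
X_t=\BI\{I_t=k\}\,\widetilde r_{t,k},
\qquad
Z=\sum_t\big(X_t-\BE_{t-1}X_t\big),
\qquad
\overline C_m=\sum_t\BE_{t-1}c_t .
\]
The arm is drawn with fresh randomness after $\widetilde r_t$ is fixed. Hence $\BE_{t-1}X_t=p\,\BE_{t-1}\widetilde r_{t,k}$, which is within $p\,\BE_{t-1}c_t$ of $p\mu_k$. Clipping at $1$ cannot move an estimate away from $\mu_k$, so
\begin{equation}\label{eq:error}
|r_k^m-\mu_k|\le\frac{|Z|}{n}+\frac{\overline C_m}{N_m}.
\end{equation}

Each term of $Z$ lies in $[-1,1]$ and has conditional mean zero and conditional variance at most $\BE_{t-1}X_t^2\le p$. Since $e^x\le1+x+x^2$ on $[-1,1]$, successive conditioning gives
\[
\BE\, e^{\theta Z}\le(1+\theta^2p)^{N_m}\le e^{\theta^2n}\qquad\text{for }|\theta|\le1 .
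\]
Markov's inequality with $\theta=\pm w/2$ yields $\Pr[|Z|>nw]\le2e^{-nw^2/4}=2e^{-L_m}$.

By \eqref{eq:error} and a union bound over the arms, $N_m\eps_m\le\overline C_m$ except with probability $2Ke^{-L_m}$. We always have $\eps_m\le1$, and $\BE[\overline C_m]=\BE[C_m]$. Removing the conditioning and using \eqref{eq:facts},
\[
\BE[N_m\eps_m]-\BE[C_m]\le2KN_me^{-L_m}\le\lambda_m\,K^24^me^{-L_m}\le\lambda_m. \qedhere
\]
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:epoch}
On every sample path and for $1\le m<M$,
\begin{align}
y_m&\le\tfrac18\,y_{m-1}+2\eps_m,\label{eq:contract}\\
R_{m+1}&\le8N_{m+1}y_m+9H\lambda_{m+1}+N_{m+1}\big(2^{1-m}-\Delta\big)_+ .\label{eq:epoch}
\end{align}
\end{lemma}

\begin{proof}
Every arm satisfies $|r_k^m-\mu_k|\le w_k^m+\eps_m$. Thus every term in the maximum defining $r_*^m$ is at most $\mu_{k^*}+\eps_m$, and the term of $k^*$ is at least $\mu_{k^*}-2w_{k^*}^m-\eps_m$. It follows that
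\[
\Delta_k-(w_k^m+2\eps_m)-2w_{k^*}^m\ \le\ r_*^m-r_k^m\ \le\ \Delta_k+(w_k^m+2\eps_m).
\]
By the definition of $y_m$, we have $w_j^m+2\eps_m\le\frac14(\Delta_j+2^{-m})+y_m$ for every arm $j$. Taking $j=k$ and $j=k^*$ gives
\begin{equation}\label{eq:key}
\tfrac34\big(\Delta_k-2^{-m}\big)-3y_m\ \le\ r_*^m-r_k^m\ \le\ 2\Delta_k+2^{-m}+y_m .
\end{equation}

\emph{The right side gives \eqref{eq:contract}.} It shows that $\Delta_k^m\le2\Delta_k+2^{-m}+y_m$, which is also true for $m=0$. Using this at index $m-1$,
\[
w_k^m\le\frac{\Delta_k^{m-1}}8\le\frac{\Delta_k+2^{-m}}4+\frac{y_{m-1}}8 .
\]
Substituting into the definition of $y_m$ proves \eqref{eq:contract}.

\emph{The left side gives \eqref{eq:epoch}.} Let $\Delta_k>0$. Multiplying the left inequality by $8/3$ and rearranging,
\[
\Delta_k-8y_m\ \le\ \tfrac83\,(r_*^m-r_k^m)+2^{1-m}-\Delta_k\ \le\
\begin{cases}
9(\Delta_k^m)^2/\Delta_k, & k\ne k_{m+1},\\[2pt]
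(2^{1-m}-\Delta)_+, & k=k_{m+1}.
\end{cases}
\]
For the first line, both $r_*^m-r_k^m$ and $2^{-m}$ are at most $\Delta_k^m$. The middle expression is therefore at most $6\Delta_k^m-\Delta_k$, and we use $(3\Delta_k^m-\Delta_k)^2\ge0$. For the second line, the leader maximizes $r_k^m$, so $r_*^m-r_k^m\le0$.

Now multiply by $\widetilde n_k^{m+1}$ and sum over the suboptimal arms. These weights total at most $N_{m+1}$, and $\widetilde n_k^{m+1}(\Delta_k^m)^2=\lambda_{m+1}$ for $k\ne k_{m+1}$. This proves \eqref{eq:epoch}.
\end{proof}

\subsection{Proof for Theorem~\ref{the:main}}

Let $Y=\sum_{m=1}^{M-1}N_{m+1}y_m$. By $N_{m+1}\le5N_m$, inequality \eqref{eq:contract} and $y_0=0$,
\[
Y\le\frac58\,Y+10\sum_{m=1}^{M-1}N_m\eps_m,
\qquad\text{so}\qquad
8Y\le214\sum_{m=1}^{M-1}N_m\eps_m .
\]
Since $\lambda_m$ is increasing, Lemma~\ref{lem:overshoot} gives $\BE[8Y]\le214(\BE[C]+M\lambda_M)$.

Each round of epoch $m$ has conditional expected regret $R_m/N_m$. Hence $R(T)\le\sum_{m=1}^M\BE[R_m]$, whether or not the last epoch is completed. In the first epoch every arm has $\widetilde n_k^1\le\lambda_1+1$, so $R_1\le2H\lambda_1$. Summing \eqref{eq:epoch} and using $H\ge1$, we obtain
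\begin{equation}\label{eq:total}
R(T)\le214\,\BE[C]+223\,HM\lambda_M+\sum_{m\ge1}N_{m+1}\big(2^{1-m}-\Delta\big)_+ .
\end{equation}

We have $\lambda_m=O(m+\log K)$, and $N_m\ge4^m$ implies $M\le1+\log_4T$. The middle term of \eqref{eq:total} is therefore $O(H\log(T)\log(KT))$. In the last sum, all terms beyond $\ell=\lfloor\log_2(2/\Delta)\rfloor$ vanish, and $(2^{1-m}-\Delta)_+\le2^{1-m}(1-\Delta)$. By \eqref{eq:facts}, this sum is at most
\[
4K\lambda_{\ell+1}(1-\Delta)\sum_{m=1}^{\ell}2^m
\ \le\ \frac{16K\lambda_{\ell+1}(1-\Delta)}{\Delta}
\ =\ O\bigg(\frac{K(1-\Delta)\log(K/\Delta)}{\Delta}\bigg).
\]
This proves Theorem~\ref{the:main}. \qed

\end{document}
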